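\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\dv}{div}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cI}{\mathcal{I}}
\allowdisplaybreaks

\begin{document}

\title{How Many Bits Does a Power Flow Need?\\ The Limits of Binary Expansion in Dynamic DC Line Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When line failures depend on line loading, power flows become state variables. Estrada-Garcia, Jiang, and Moreira (2025) solve such a multi-stage switching model by expanding the flows in binary, and state that the error is linear in the precision. We show that, under the exact DC equations, this statement fails on every meshed network for almost all real reactances, because the expanded model can only operate radially. We then determine what holds for $b$-bit reactances. We consider networks without parallel lines, and our upper bounds assume well-scaled data, curtailable generators, and Lipschitz ambiguity sets. For independent, well-spread random reactances, the best error constant is $2^{(\rho-1)b}$ with high probability, where $\rho$ is the fractional arboricity of the network. This estimate is sharp up to a factor that, at bounded degree, is polynomial in $b$ and the number of buses. Moreover, an $E$-bit expansion acts asymptotically as the constraint that the closed lines have fractional arboricity at most $1+E/b$. For worst-case reactances, the largest local edge connectivity replaces $\rho$. Among all encodings fixed before the random reactances are drawn, $\min\{\rho-1,1\}\,b$ bits per line are necessary and sufficient to leading order. Scaling each line's step by its susceptance removes the dependence on $b$.
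\end{abstract}

\section{Introduction}\label{sec:intro}

In wildfire-prone weather, a heavily loaded transmission line is more likely to fail. An operator who reconfigures the network hour by hour must therefore carry the current flows into the next stage. Estrada-Garcia, Jiang, and Moreira~\cite{EJM} formulate this problem as a multi-stage distributionally robust optimization (DRO) model with decision-dependent uncertainty (DDU). Their decomposition algorithm needs binary states, so they restrict every flow and generation level to an arithmetic progression with step $s$. Their Theorem~3 justifies this restriction by stating that the optimal value rises by at most $Ks$, for a constant $K$ that depends on the instance.

How small can $K$ be? The answer fixes the number of binary states, and it also decides whether the algorithm solves the intended problem. The difficulty is that flows cannot be rounded one at a time. Around every cycle of closed lines, Kirchhoff's voltage law requires $\sum_l\pm x_lf_l=0$, where $x_l$ is the reactance. After discretization this is a Diophantine equation. The proof in~\cite{EJM} uses a point of an $s$-net that is both feasible and close to the optimum, and such a point need not exist. The failure is easy to miss, since a switching model can escape the equation by opening a line.

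In this paper, we study the lattice of integer flows that obey the voltage law. A rough count suggests its scale. A connected topology with $k$ buses and $m$ lines has $m-k+1$ cycle equations. With $b$-bit reactances each equation uses up about $b$ bits, and $k-1$ degrees of freedom share this cost. Each flow should thus need about $(m/(k-1)-1)b$ bits. The largest ratio $m/(k-1)$ over all subnetworks is the \emph{fractional arboricity} $\rho$. We prove that this count is correct for random reactances.

We make four contributions. They concern networks without parallel lines, and all upper bounds on the error require the regularity conditions of Section~\ref{sec:dro}. First, we disprove Theorem~3 of~\cite{EJM}: for almost all real reactances, the expanded model converges to the best \emph{radial} policy as $s\to0$. Second, we find the exponent of the best constant $K$ for $b$-bit reactances, both random and worst-case. In the random case we also identify, asymptotically, the problem that the expanded model solves. The loss in these bounds is polynomial in the size of a bounded-degree network. Third, we prove a lower bound for every encoding that ignores the realized reactances, including nonuniform and floating-point ones. It shows that the uniform expansion is optimal in this class, to leading order, exactly when $\rho\le2$. Fourth, we show that a line-dependent step restores a linear error bound with no dependence on $b$.

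Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:model} sets up the model and links its error to the lattice. Section~\ref{sec:results} states the main results, Section~\ref{sec:case} works out a three-bus example, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendix.

\section{Literature Review}\label{sec:lit}

Zou, Ahmed, and Sun~\cite{ZAS} justify the binary approximation of states in stochastic dual dynamic integer programming under complete continuous recourse. That assumption fails here, since no choice of angles completes a flow that violates the voltage law. Iteration bounds for the method grow exponentially with the number of state bits~\cite{Leclere}, and several algorithms avoid a permanent binarization~\cite{ZS,FR,BK}. The two-stage DDU model of~\cite{Moreira} concerns radial distribution systems, where our obstruction does not arise. We know of no earlier lower bound on the binarization error in meshed networks. Table~\ref{tab:lit} compares the results.

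\begin{table}[ht]
\centering\small
\caption{Bits per flow for accuracy $\varepsilon$. Our rows give the leading term in $b$ for a fixed meshed network, fixed small $\varepsilon$, and regular instances.}\label{tab:lit}
\begin{tabular}{lllll}
\hline
Work & Encoding & Setting & Bits & Bound\\
\hline
\cite{ZAS} & Uniform & Complete continuous recourse & $O(\log(1/\varepsilon))$ & Upper\\
\cite{EJM} & Uniform & Any reactances & $\log(K/\varepsilon)$ & Claimed upper\\
Proposition~\ref{prop:real} & Uniform & Almost all real reactances & $\infty$ & Lower\\
Theorem~\ref{thm:main} & Uniform & Random $b$-bit reactances & $(\rho-1)b$ & Both\\
Theorem~\ref{thm:worst} & Uniform & Worst $b$-bit reactances & $(\lambda-1)b$ & Both\\
Theorem~\ref{thm:oblivious} & Best oblivious & Random $b$-bit reactances & $\min\{\rho-1,1\}b$ & Both\\
Proposition~\ref{prop:fix} & Line-scaled & Any reactances & $O(1)$ & Upper\\
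\hline
\end{tabular}

\smallskip
$\rho$: fractional arboricity; $\lambda$: largest local edge connectivity.
\end{table}

The lattices of integer flows and cuts of a graph were studied by Bacher, de la Harpe, and Nagnibeda~\cite{BHN}, and their Voronoi cells and covering radii by Amini~\cite{Amini}. Our lattice is the cut lattice when all reactances are equal. Exact electrical flows can have exponentially large denominators (see, e.g.,~\cite{Trabelsi}), but this does not settle our question, because the injections may be perturbed. The exponent $m/(k-1)-1$ is the one in Siegel's lemma~\cite{BV}, which is sharp for almost all dense systems~\cite{BM}. Our systems are sparse, and their equations share coefficients. We also need a lattice point near \emph{every} flow, whereas Siegel's lemma controls only the product of the lengths of independent solutions.

The tools we use are classical. The lower bounds use first-moment counting, as in~\cite{LO}, together with a generalized H\"older inequality of the type in~\cite{Finner}. The upper bound uses transference~\cite{Ban} and the large sieve~\cite{MV}. Lemma~\ref{lem:energy} is an estimate of a kind familiar from GCD sums~\cite{BS,Shkredov}, and we include its proof for completeness.

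\section{Line Switching with Discretized Flows}\label{sec:model}

We recall the model in Section~\ref{sec:dro}, define the lattice in Section~\ref{sec:lattice}, and connect the two in Section~\ref{sec:link}.

\subsection{The multi-stage DRO model}\label{sec:dro}

The network $G=(\mathcal N,\cL)$ is connected and has no loops or parallel lines. It has $N\ge3$ buses and maximum degree $D$, and it is \emph{meshed} if it contains a cycle. Each line $l=(u,v)$ has a reference orientation and a reactance $x_l\in[R/\kappa,R]$, where $R\ge2$ is an integer and $\kappa\ge2$. Put $b:=\log_2R$ and $\omega:=1/(\kappa N)$. For a vector $f$ on the lines, $\dv f(v)$ is the net outflow at bus $v$.

Consider node $n$ of a $T$-stage scenario tree, with line availabilities $a$ and previous generation $p'\ge0$. The operator chooses binary switching and overload variables $z,o$, flows $f$, generation $p$, angles $\theta$, and load shedding $\Delta$, subject to
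\begin{subequations}\label{eq:node}
\begin{align}
&\textstyle\sum_{g\text{ at }v}p_g+\Delta_v=d_{vn}+\dv f(v),\qquad\Delta_v\ge0,\label{eq:bal}\\
&x_lf_l=\theta_u-\theta_v\ \text{ if }z_l=1,\qquad0\le\theta_v\le\Theta,\label{eq:kvl}\\
&|f_l|\le F_lz_l,\qquad z_l\le a_l,\qquad|f_l|\le F^{\rm nom}_l\ \text{ if }o_l=0,\label{eq:cap}\\
&0\le p_g\le P_g,\qquad p_g-p'_g\le r_g.\label{eq:gen}
\end{align}
\end{subequations}
With children $\mathcal C(n)$, transition probabilities $p_{nm}$, and ambiguity sets $\mathcal P_m$, the cost-to-go is
\[
\cQ_n(p',a)=\inf_{\eqref{eq:node}}\ \sum_gC_gp_g+\sum_vC_v\Delta_v+\sum_{m\in\mathcal C(n)}p_{nm}\sup_{\Prob\in\mathcal P_m(f,o,a)}\E_{\Prob}\big[\cQ_m(p,\tilde a)\big].
\]
Let $z^*$ be its value at the root. Up to sign conventions, this is the model of~\cite{EJM} with symmetric ratings and curtailable generators, meaning no minimum output and no binding ramp-down limit. Our lower bounds therefore apply to that model.

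\begin{assumption}[Regular instance]\label{as:reg}
Unit costs lie in $[0,1]$, and the ratings $F_l,F_l^{\rm nom}$ lie in $[\omega,1]$. Ramp limits and nonzero loads are at least $\omega$, and $\Theta\ge\omega R$. On the flows allowed by~\eqref{eq:cap}, the ambiguity sets are nonempty, and $f\mapsto\sup_{\Prob\in\mathcal P_m(f,o,a)}\E_\Prob[\varphi(\tilde a)]$ is $L$-Lipschitz in $\|\cdot\|_\infty$ for every $[0,1]$-valued $\varphi$.
\end{assumption}

The moment ambiguity sets of~\cite{EJM}, when nonempty, have this Lipschitz property by Hoffman's lemma. We measure errors against the scale
\[
A:=T\big(\bar d+|\mathcal G|+2LT\bar d\big),
\]
where $\bar d$ is the largest total load at a node and $\mathcal G$ is the set of generators.

An \emph{encoding} $\Gamma$ assigns a set $\Gamma_l\subset\mathbb R$ of allowed flows to each line. It has $E$ \emph{bits} if every $\Gamma_l$ has at most $2^E$ elements in $[-1,1]$. Let $z^*_{\Gamma,s}\ge z^*$ be the optimal value under the extra constraints $f_l\in\Gamma_l$ and $p_g\in s\Z$. The \emph{uniform} expansion is $\Gamma_l=s\Z$, and we write $z^*_s$ for its value. This is the expansion of~\cite{EJM} with its lower endpoint at a multiple of $s$, which is needed if an open line is to carry zero flow. The best error constant is
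\[
K(G,x):=\sup\Big\{\frac{z^*_s-z^*}{As}:\ s>0,\ \text{regular instances on }(G,x)\Big\}.
\]

\subsection{The Kirchhoff lattice}\label{sec:lattice}

For a subgraph $H$ of $G$, let $W(H)$ be the space of flows on its lines that satisfy $x_lf_l=\theta_u-\theta_v$ for some $\theta$. For integer reactances, $\Lambda(H):=W(H)\cap\Z^{\cL(H)}$ is a lattice spanning $W(H)$. Define
\[
\mu(H):=\max_{f\in W(H)}\min_{\hat f\in\Lambda(H)}\|f-\hat f\|_\infty,\qquad
\sigma(H):=\min\{\|f\|_\infty:f\in\Lambda(H),\ f_l\ne0\ \forall l\}.
\]
The covering radius $\mu$ measures how well flows can be rounded. The quantity $\sigma$ measures how many levels are needed to use all lines of $H$ at once. The fractional arboricity is
\[
\rho(H):=\max\Big\{\frac{|\cL(J)|}{|\mathcal N(J)|-1}:J\subseteq H,\ |\mathcal N(J)|\ge2\Big\},
\]
with $\rho(H):=1$ if $H$ has no lines. We have $1\le\rho(H)\le D$, and $\rho(H)=1$ exactly for forests. For $\varrho\ge1$, let $z^*(\varrho)$ be the value of the \emph{continuous} model when the closed lines must always form a graph $H$ with $\rho(H)\le\varrho$. Thus $z^*(1)$ is the cost of the best radial policy, and $z^*(\rho(G))=z^*$.

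\subsection{Rounding and saturated instances}\label{sec:link}

If single flows can be rounded within the voltage law, then whole policies can be rounded.

\begin{proposition}\label{prop:round}
Let $e\ge s$, and let $0\in\Gamma_l$ for all $l$. Suppose that, whenever $\rho(H)\le\varrho$, every point of $W(H)$ is within $\|\cdot\|_\infty$-distance $e$ of a point of $W(H)\cap\prod_l\Gamma_l$. Then every regular instance satisfies
\[
z^*_{\Gamma,s}\le z^*(\varrho)+\kappa N^4Ae.
\]
\end{proposition}

For lower bounds we use an instance that needs every line. Number the buses $1,\dots,N$ and orient each line $(u,v)$ so that $u>v$. Given $\bar x\in[R/\kappa,R]^{\cL}$, put $f^0_l:=(u-v)\omega R/\bar x_l\in[\omega,1]$. The \emph{saturated instance} $\cI(\bar x)$ has one stage, all lines available, $\Theta=R$, and $F_l=F_l^{\rm nom}=f_l^0$. Each bus has load $N$, unit shedding cost, and a zero-cost generator of capacity $N+\dv f^0(v)$. Ramp limits do not bind. This instance is regular and has $A\le2N^2$.

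\begin{proposition}\label{prop:sat}
In $\cI(\bar x)$, every decision satisfying \eqref{eq:bal}, \eqref{eq:cap}, and \eqref{eq:gen} costs at least $\|f-f^0\|_\infty$. In particular, it costs at least $\omega$ if some line carries no flow. If $(1-\xi)\bar x\le x\le\bar x$ with $0\le\xi<1$, then $z^*\le N^2\xi\|f^0\|_\infty$. In particular, $z^*=0$ in $\cI(x)$.
\end{proposition}

\section{Sharp Bounds on the Approximation Error}\label{sec:results}

We treat the uniform expansion in Section~\ref{sec:uniform} and other encodings in Section~\ref{sec:other}.

\subsection{Uniform binary expansion}\label{sec:uniform}

We begin with real reactances. The hypothesis below holds for Lebesgue-almost every $x$.

\begin{proposition}\label{prop:real}
If the reactances are linearly independent over $\mathbb Q$, then every regular instance satisfies $z^*(1)\le z^*_s\le z^*(1)+\kappa N^4As$ for all $s>0$. If $G$ is also meshed, then $z^*_s-z^*\ge\omega$ in $\cI(x)$ for all $s$, and so $K(G,x)=\infty$.
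\end{proposition}

Stored reactances are integers after a change of units. The next assumption lets their leading digits be arbitrary and treats the remaining digits as noise.

\begin{assumption}[Random $b$-bit reactances]\label{as:rand}
The $x_l$ are independent random integers in $[R/\kappa,R]$, and each takes any given value with probability at most $\kappa/R$.
\end{assumption}

Fix $\delta\in(0,1)$ and put $\Phi:=\kappa Nb/\delta$. Throughout, $c$ denotes a constant that depends only on $D$ and may change between statements.

\begin{theorem}\label{thm:lattice}
Under Assumption~\ref{as:rand}, with probability at least $1-\delta$, every subgraph $H$ with at least one line satisfies
\[
\sigma(H)\ge\Phi^{-c}R^{\rho(H)-1}\qquad\text{and}\qquad\mu(H)\le\Phi^{c}R^{\rho(H)-1}.
\]
\end{theorem}

Rounding a flow whose entries have magnitudes in $[2\mu,2\kappa N\mu]$ shows that $\sigma\le(2\kappa N+1)\mu$. Hence the theorem determines both quantities up to powers of $\Phi$. It yields our main result.

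\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:rand}, with probability at least $1-\delta$, the following hold for all regular instances, all $s>0$, and all $\varrho\ge1$.
\begin{enumerate}
\item[(i)] If $s\ge\Phi^cR^{1-\varrho}$, then $z^*_s\ge z^*(\varrho)$.
\item[(ii)] $z^*_s\le z^*(\varrho)+\Phi^cR^{\varrho-1}As$.
\item[(iii)] If $s\ge\Phi^cR^{1-\rho(G)}$, then $z^*_s-z^*\ge\omega$ in $\cI(x)$. Moreover,
\[
\Phi^{-c}R^{\rho(G)-1}\le K(G,x)\le\Phi^{c}R^{\rho(G)-1}.
\]
\end{enumerate}
\end{theorem}

Parts (i) and (ii) identify the problem that the expanded model solves. Fix $G$, $\kappa$, and a bound on $A$. Take $s=R^{-\alpha}$ with $\alpha>0$, so that each flow has $E=\alpha b+O(1)$ bits. Suppose that $1+\alpha$ is not one of the finitely many values $\rho(H)$. Applying (i) and (ii) with $\delta=1/b$, and with $\varrho$ slightly above and slightly below $1+\alpha$, gives
\[
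z^*_s-z^*(1+\alpha)\longrightarrow0\quad\text{in probability as }b\to\infty.
\]
The precision therefore acts as a constraint on the topology. For example, a cycle of $k$ lines becomes usable at about $b/(k-1)$ bits.

Worst-case reactances are governed by a different parameter. Let $\lambda$ be the largest number of line-disjoint paths between two buses of $G$.

\begin{theorem}\label{thm:worst}
For all integer reactances in $[R/\kappa,R]$, we have $K(G,x)\le\kappa N^5R^{\lambda-1}$. Conversely, suppose that $[R/2,R]$ contains $\lambda$ primes. Then there are integer reactances in $[R/2,R]$ for which $z^*_s-z^*\ge\omega/N$ in $\cI(x)$ whenever $s\ge2^{\lambda+1}R^{1-\lambda}$. For these reactances, $K(G,x)\ge R^{\lambda-1}/(2^{\lambda+2}\kappa N^4)$.
\end{theorem}

The two exponents can be far apart. For $t\ge2$, the complete bipartite network $K_{2,t}$ has $\rho<2$ and $\lambda=t$.

\subsection{Other encodings}\label{sec:other}

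One might hope to save bits by placing the levels more cleverly. Call an encoding \emph{oblivious} if it is fixed before $x$ is drawn. It may depend on the network and on the distribution of $x$, and its levels may be arbitrary real numbers.

\begin{theorem}\label{thm:oblivious}
Let Assumption~\ref{as:rand} hold, and put $\rho:=\rho(G)$.
\begin{enumerate}
\item[(i)] There is an absolute constant $C$ with the following property. If an oblivious encoding has
\[
E\le\min\{\rho-1,1\}\,b-C\sqrt{b\log_2(2b)}-\log_2(\kappa^\rho/\delta)
\]
bits, then with probability at least $1-\delta$ every encoded feasible decision leaves some line without flow. Its error in $\cI(x)$ is then at least $\omega$.
\item[(ii)] For every $\varepsilon\in(0,1)$, there are a step $s$ and an oblivious encoding with at most
\[
\min\{\rho-1,1\}\,b+c\log_2\Phi+\log_2(1/\varepsilon)
\]
bits such that, with probability at least $1-\delta$, all regular instances satisfy $z^*_{\Gamma,s}-z^*\le A\varepsilon$.
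\end{enumerate}
\end{theorem}

Tailoring the levels to the loads and ratings does not help either. Let the $x_l$ be uniform on the integers in $[(1-\frac1{2N^3})R,R]$, so that $\kappa=2N^3$ is admissible. The instance $\cI(R\mathbf 1)$ is known in advance, and Proposition~\ref{prop:sat} gives $z^*\le\omega/2$. Under (i), its error is at least $\omega/2$.

Solvers enforce equations only up to a tolerance. The next lower bound allows for this.

\begin{proposition}\label{prop:tol}
Let Assumption~\ref{as:rand} hold, and relax the equation in~\eqref{eq:kvl} to $|x_lf_l-\theta_u+\theta_v|\le\epsilon R$, where $\epsilon>0$. If an oblivious encoding has
\[
E\le\big(1-1/\rho(G)\big)\min\{b,\log_2(1/\epsilon)\}-\log_2(5\kappa^2N^2/\delta)
\]
bits, then its error in $\cI(x)$ is at least $\omega/2$ with probability at least $1-\delta$.
\end{proposition}

The obstruction disappears once the levels depend on the reactances.

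\begin{proposition}\label{prop:fix}
For any real reactances in $[R/\kappa,R]$, the encoding $\Gamma_l=(sR/x_l)\Z$ satisfies $z^*_{\Gamma,s}-z^*\le\kappa^2N^4As$ on every regular instance.
\end{proposition}

This encoding discretizes the angle differences. It uses no more bits than $s\Z$ and keeps each flow affine in its bits, so the cuts of~\cite{EJM} retain their form.

\section{A Three-Bus Case Study}\label{sec:case}

Consider a triangle with a zero-cost 119~MW generator at bus~1 and a 119~MW load at bus~2. Line $(1,2)$ is rated 80~MW, and lines $(1,3)$ and $(3,2)$ are rated 40~MW. Angle and ramp limits do not bind. We list the reactances in this order of lines.

If any line carries no flow, at most 80~MW leaves bus~1. This is clear for the two lines at bus~1. If line $(3,2)$ carries no flow, then bus~3 cannot receive power because it has no load. In all three cases, at least 39~MW is shed.

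First take $x=(1,\,1+\sqrt2/1000,\,1+\sqrt3/1000)$. With all lines closed, the load splits into about 79.4~MW and 39.6~MW, so $z^*=0$. The reactances are linearly independent over $\mathbb Q$, so the expanded model sheds at least 39~MW for every $s=10^{-j}$. All bounds are multiples of $s$, and the expansion is exactly that of~\cite{EJM}. This contradicts Theorem~3 of that paper.

Next take the decimal reactances $x=(1,\,1.000001,\,1.001)$, for which again $z^*=0$, and let $s=0.1$~MW. Write the flows around the closed triangle as $sj_1,sj_2,sj_3$, with integers $|j_2|,|j_3|\le400$. The voltage law reads
\[
10^6(j_1+j_2+j_3)+j_2+1000j_3=0.
\]
Since $|j_2+1000j_3|<10^6$, we get $j_2=-1000j_3$, and hence $j_1=j_2=j_3=0$. A step below $0.1\%$ of the load thus forces almost a third of it to be shed.

\section{Conclusion}\label{sec:conclusion}

Under the exact DC equations, binary expansion of flows restricts which topologies a switching model can use. We found the exponents of its error for random and worst-case reactances, and the optimal leading number of bits among oblivious encodings. A susceptance-scaled step avoids the restriction.

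The results have limits. The upper bounds need regular instances, and our constant $c$ grows rapidly with the degree. Proposition~\ref{prop:tol} has no matching upper bound here. We draw no conclusion about the numerical results of~\cite{EJM}, which depend on their data and solver tolerances.

\appendix
\section{Appendix}

\subsection{Counting tools}\label{ap:tools}

Let $\tau_i(t)$ count the ordered factorizations of $t$ into $i$ positive integers, and put $\tau:=\tau_2$. We use the standard bounds $\tau_i\tau_j\le\tau_{ij}$ and $\sum_{t\le X}\tau_i(t)\le X(1+\ln X)^{i}$ for $X\ge1$. For integers $j\ge1$, they give
\begin{equation}\label{eq:tau}
\sum_{1\le t\le X}\tau(t)^j\le X(1+\ln X)^{2^j}.
\end{equation}

Call a graph $J$ \emph{dense} if it is connected, has $k\ge2$ buses, and has exactly $\rho(J)(k-1)$ lines. Every $H$ with a line contains a dense $J$ with $\rho(J)=\rho(H)$, because a maximizer in the definition of $\rho(H)$ is connected. The network has at most $ND^{2k}$ connected sets of $k$ buses, since each is the set visited by a walk of length $2(k-1)$. A \emph{tension} is a vector of the form $(\theta_u-\theta_v)_{l=(u,v)}$.

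\begin{lemma}\label{lem:holder}
Let $\rho\ge\rho(J)$, and let $\varphi_l\ge0$ be functions indexed by the lines of $J$.
\begin{enumerate}
\item[(a)] Let the $\theta_v$ be independent integers with $|\theta_v|<U$ and all point masses at most $1/U$. Then
\[
\E\prod_l\varphi_l(\theta_u-\theta_v)\le\prod_l\|\varphi_l\|,\qquad\text{where }\|\varphi\|^\rho:=\frac1U\sum_{t\in\Z,\,|t|<2U}\varphi(t)^\rho.
\]
\item[(b)] If $J$ is dense, $\rho=\rho(J)$, and the $\varphi_l$ have finite support in $\mathbb R$, then
\[
\sum_{\text{tensions }t}\ \prod_l\varphi_l(t_l)\le\prod_l\Big(\sum_{t\in\mathbb R}\varphi_l(t)^\rho\Big)^{1/\rho}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By Edmonds~\cite{Edmonds}, a nonnegative vector is a convex combination of forests if its sum over the lines inside each nonempty bus set $S$ is at most $|S|-1$. Hence $\rho^{-1}\mathbf1=\sum_F\gamma_F\mathbf1_F$ for convex weights $\gamma_F$ on forests $F$. It follows that
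\[
\prod_l\varphi_l=\prod_F\Big(\prod_{l\in F}\varphi_l^\rho\Big)^{\gamma_F}.
\]
Apply H\"older's inequality with these weights. In (a), integrating out one leaf at a time gives $\E\prod_{l\in F}\varphi_l^\rho\le\prod_{l\in F}\|\varphi_l\|^\rho$. In (b), the entries of $\rho^{-1}\mathbf1$ sum to $k-1$, so every $F$ with $\gamma_F>0$ is a spanning tree. A tension is determined by its values on $F$, so $\sum_t\prod_{l\in F}\varphi_l(t_l)^\rho\le\prod_{l\in F}\sum_t\varphi_l(t)^\rho$. Both claims now follow from $\sum_{F\ni l}\gamma_F=1/\rho$.
\end{proof}

For a finite set $\Gamma\subset\mathbb R\setminus\{0\}$, let $\nu_\Gamma(t)$ count the pairs $(i,y)\in\{1,\dots,R\}\times\Gamma$ with $iy=t$.

\begin{lemma}\label{lem:count}
Let Assumption~\ref{as:rand} hold. Let $J$ be dense with $k$ buses, and put $\rho=\rho(J)$. For fixed finite sets $\Gamma_l\subset\mathbb R\setminus\{0\}$,
\[
\Prob\Big(W(J)\cap\prod_l\Gamma_l\ne\emptyset\Big)\le\Big((\kappa/R)^\rho\max_l\sum_t\nu_{\Gamma_l}(t)^\rho\Big)^{k-1}.
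\]
\end{lemma}

\begin{proof}
On this event, some tension $t$ has $t_l\in x_l\Gamma_l$ for all $l$. For fixed $t$, this has probability at most $\prod_l(\kappa/R)\nu_{\Gamma_l}(t_l)$. Sum over $t$ using Lemma~\ref{lem:holder}(b), and recall that $J$ has $\rho(k-1)$ lines.
\end{proof}

\begin{lemma}\label{lem:energy}
If $|\Gamma|\le R$, then $\sum_t\nu_\Gamma(t)^2\le R\,|\Gamma|\,2^{C\sqrt{b\log_2(2b)}}$ for an absolute constant $C$.
\end{lemma}

\begin{proof}
Consider the multiplicative group generated by $\{1,\dots,R\}$ and $\Gamma$, with the discrete topology. Let $\psi_1,\psi_2$ be the Fourier transforms of the indicators of these two sets. For an integer $i\ge2$, Plancherel's identity and H\"older's inequality on the compact dual group give
\[
\sum_t\nu_\Gamma(t)^2=\int|\psi_1\psi_2|^2\le\Big(\int|\psi_1|^{2i}\Big)^{1/i}\Big(\int|\psi_2|^{2i/(i-1)}\Big)^{(i-1)/i}.
\]
The first integral on the right is at most $\sum_{t\le R^i}\tau_i(t)^2\le R^i(1+i\ln R)^{i^2}$. The second is at most $|\Gamma|^{1+2/(i-1)}$, because $|\psi_2|\le|\Gamma|$ and $\int|\psi_2|^2=|\Gamma|$. The sum is therefore at most $R|\Gamma|\,2^{b/i}(1+ib)^i$. Take $i=1+\lceil\sqrt{b/\log_2(2b)}\rceil$.
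\end{proof}

\subsection{Proof of Theorem~\ref{thm:lattice}}\label{ap:lattice}

\begin{proof}[\textbf{The lower bound on $\sigma$}]
Let $J$ be dense with $k$ buses, and put $\rho=\rho(J)$. Let $\Gamma_l$ consist of the nonzero integers of magnitude at most $\Phi^{-c}R^{\rho-1}$. Then $\nu_{\Gamma_l}(t)\le\tau(|t|)$, and $\nu_{\Gamma_l}$ is supported on integers with $0<|t|\le\Phi^{-c}R^\rho$. By Lemma~\ref{lem:count} and~\eqref{eq:tau},
\[
\Prob\big(\sigma(J)\le\Phi^{-c}R^{\rho-1}\big)\le\Big(2\Phi^{-c}\kappa^D(1+D\ln R)^{2^D}\Big)^{k-1}.
\]
There are at most $N(D^22^D)^{2(k-1)}$ connected subgraphs with $k\ge2$ buses. For $c$ large in terms of $D$, the total failure probability is thus at most $N\sum_{k\ge2}(\delta/(4N))^{k-1}\le\delta/3$. Finally, each $H$ contains a dense $J$ with $\rho(J)=\rho(H)$, and restricting flows to $J$ gives $\sigma(H)\ge\sigma(J)$.
\end{proof}

For the upper bound, we show that the dual lattice has no short vector. This amounts to the following statement.

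\begin{lemma}\label{lem:dual}
Under Assumption~\ref{as:rand}, there is $Z\le\Phi^c$ such that the following holds with probability at least $1-2\delta/3$. For every subgraph $H$ and every $y\in\prod_{l\in\cL(H)}x_l^{-1}\Z$, either $\dv y=0$ or $\|\dv y\|_\infty>1/(4ZR^{\rho(H)})$.
\end{lemma}

\begin{proof}
We extract a connected witness from any violation. We then show that a witness on $k$ buses has probability exponentially small in $k$.

\emph{Step 1: parameters.} Put $B:=\lceil2ND^2\kappa^2/\delta\rceil$ and $j:=D(4D+8)+1$. For a number $Y$, define
\[
Q:=Y^{2D+2},\qquad Z:=Y^j,\qquad\ell:=1+\ln(4ZR^D),\qquad V:=5\kappa\ell^{2^D}.
\]
We choose $Y$ so that
\begin{equation}\label{eq:Y}
Y\ge\max\big\{B,\ 12\kappa^{2D+1},\ 5\ell^{2^{D+j}}\big\},\qquad
Y^{1/(2D^2)}\ge\frac{4N}{\delta}\cdot3D^2(6V)^DB^{2D^2}.
\end{equation}
These conditions follow from $Y\ge(\Phi\ell)^{c_1}$ for some $c_1=c_1(D)$. If $Y=\Phi^{c_2}$, then $\ell\le(3+jc_2+D)\Phi$. Since $\Phi\ge2$, a large enough $c_2=c_2(D)$ works. Note that $Q\ge B^D$ and $Z\ge Q^D$.

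For every integer $q\ge1$ we have $\Prob(q\mid x_l)\le\kappa/q$. So for $l\neq l'$, $\Prob(\gcd(x_l,x_{l'})>B)\le\sum_{q>B}\kappa^2/q^2\le\kappa^2/B$. With probability at least $1-\delta/3$, therefore,
\begin{equation}\label{eq:gcd}
\gcd(x_l,x_{l'})\le B\quad\text{for all distinct lines $l,l'$ that share a bus.}
\end{equation}

\emph{Step 2: a witness.} Suppose that~\eqref{eq:gcd} holds and $(H,y)$ violates the lemma. Let $q_l$ be the reduced denominator of $y_l$, so that $q_l\mid x_l$. Call $l$ \emph{heavy} if $q_l>Q$. Let $J$ be a component of the subgraph of $H$ induced by the buses with $\dv y\ne0$, and let $k$ be its number of buses.

Consider a line $l$ of $H$ that joins $J$ to a bus $v$ outside $J$. Then $\dv y(v)=0$, so $q_l$ divides the product of the other reactances at $v$. It also divides $x_l$. Hence $q_l\le B^{D}\le Q$ by~\eqref{eq:gcd}. At each bus $u$ of $J$, we can thus write
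\[
\dv y(u)=\dv_Jy(u)+\beta_u,
\]
where $\dv_J$ counts only the lines of $J$, and $\beta_u$ has denominator at most $B^{D^2}$. Modulo~1, there are at most $B^{2D^2}$ possible values of $\beta_u$.

At each bus $u$ of $J$ we also have $0<|\dv y(u)|<1/Z$. The product of the denominators at $u$ therefore exceeds $Z\ge Q^D$. So $u$ meets a heavy line, and that line lies in $J$.

Now repeatedly pick an unmarked bus of $J$, select one of its heavy lines, and mark all buses within distance two in $J$ of the ends of that line. Each round marks at most $2D^2$ buses. The selected lines form a set $M$ with $|M|\ge k/(2D^2)$. It is an \emph{induced matching}: its lines are disjoint, and no line of $J$ joins two of them.

The number of possible triples $(J,M,\beta\bmod1)$ with $k$ buses is at most
\begin{equation}\label{eq:triples}
N\big(D^23^DB^{2D^2}\big)^k.
\end{equation}
Fix one triple, and put $\rho:=\rho(J)$ and $U:=\lceil ZR^\rho\rceil$. Let $X$ count the vectors $y\in(\mathbb Q/\Z)^{\cL(J)}$ such that
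\begin{itemize}
\item $x_ly_l\in\Z$ for all $l$, and all lines of $M$ are heavy;
\item $\dv_Jy(u)+\beta_u$ is within $1/(2U)$ of an integer for all $u$.
\end{itemize}
Since $2U\le4ZR^{\rho(H)}$, a violation gives $X\ge1$ for its triple. We now bound the unconditional mean $\E X$.

\emph{Step 3: Fourier expansion.} Write $\chi(t):=\exp(2\pi\mathrm it)$. Let the $\theta_u$ be independent, with $\Prob(\theta_u=i)=(U-|i|)/U^2$ for $|i|<U$. The function $\E\chi(t\theta_u)=(\sin(\pi Ut)/(U\sin\pi t))^2$ is nonnegative. It exceeds $1/3$ when $t$ is within $1/(2U)$ of an integer.

For $y\in\mathbb Q/\Z$ with denominator $q$, put $w_l(y):=\Prob(q\mid x_l)\le\kappa/q$, except that $w_l(y):=0$ if $l\in M$ and $q\le Q$. Put $g_l(t):=\sum_yw_l(y)\chi(ty)$. Independence of the reactances gives
\begin{equation}\label{eq:fourier}
\E X\le3^k\,\E_\theta\Big[\prod_u\chi(\beta_u\theta_u)\prod_{l=(u,v)}g_l(\theta_u-\theta_v)\Big].
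\end{equation}

Let $h(0):=\kappa R$, and let $h(t):=\kappa\tau(|t|)$ for $t\ne0$. For $l\notin M$, we have $g_l(t)=\E[x_l\mathbf1\{x_l\mid t\}]\in[0,h(t)]$. For $l\in M$, the omitted terms have total weight at most $\kappa Q$, so $|g_l|\le2Qh$.

Let $\mathcal B:=\{0\}\cup\{t\ne0:\tau(|t|)>Y\}$. In the norm of Lemma~\ref{lem:holder}(a), inequalities~\eqref{eq:tau} and~\eqref{eq:Y} give
\[
\|h\|^\rho\le\kappa^\rho\big(Z^{-1}+4\ell^{2^D}\big),\qquad
\|h\mathbf1_{\mathcal B}\|^\rho\le\kappa^\rho\big(Z^{-1}+4Y^{-j}\ell^{2^{D+j}}\big)\le\kappa^\rho Y^{1-j}.
\]
As $1\le\rho\le D$ and $\kappa\le Y$, it follows that
\begin{equation}\label{eq:norms}
\|h\|\le V,\qquad\|h\mathbf1_{\mathcal B}\|\le Y^{-(4D+7)}.
\end{equation}

\emph{Step 4: cancellation on a heavy line.} Let $l=(u,v)\in M$, and let $\varphi_1,\varphi_2$ be complex functions bounded by 1. We claim that
\begin{equation}\label{eq:bilinear}
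\big|\E[\varphi_1(\theta_u)\varphi_2(\theta_v)g_l(\theta_u-\theta_v)]\big|\le12\kappa/Q.
\end{equation}
The left side is at most $\sum_yw_l(y)|S_1(y)S_2(-y)|$, where $S_i(y):=\E[\varphi_i(\theta_u)\chi(y\theta_u)]$. Each $S_i$ is a trigonometric polynomial with fewer than $2U$ consecutive frequencies. The squared moduli of its coefficients sum to at most $1/U$.

The large sieve~\cite{MV} states that $\sum_y|\sum_{i\in I}c_i\chi(iy)|^2\le(|I|+1/\gamma)\sum_i|c_i|^2$ when $I$ is an interval of integers and the points $y$ are $\gamma$-separated modulo~1. Fractions with denominators in $(q,2q]$ are $1/(4q^2)$-separated and have weight at most $\kappa/q$. By Cauchy--Schwarz, they contribute at most $(\kappa/q)(2U+4q^2)/U$. Summing over $q=Q,2Q,4Q,\dots$ below $R$ gives at most $4\kappa/Q+8\kappa R/U$. This proves~\eqref{eq:bilinear}, since $U\ge QR$.

\emph{Step 5: combining the bounds.} For each $l\notin M$, split $g_l=g_l\mathbf1_{\mathcal B}+g_l\mathbf1_{\mathcal B^c}$. The second part is bounded by $\kappa Y$. The expectation on the right of~\eqref{eq:fourier} becomes a sum of at most $2^{Dk}$ terms, indexed by the set $I$ of lines that take the first part.

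Fix $I$. Call a line of $M$ \emph{touched} if it shares a bus with a line of $I$. The number $m'$ of touched lines is at most $2|I|$. Condition on all angles except those at the ends of untouched lines. Since $M$ is induced and there are no parallel lines, the conditional expectation factors over the untouched lines. By~\eqref{eq:bilinear}, each such line, together with the lines adjacent to it, contributes at most
\[
(\kappa Y)^{2D}\cdot12\kappa/Q\le1/Y.
\]
Bound the remaining factors in absolute value, and apply Lemma~\ref{lem:holder}(a) with~\eqref{eq:norms}. The term indexed by $I$ has modulus at most
\[
Y^{-(|M|-m')}\,(2Q)^{m'}\,Y^{-(4D+7)|I|}\,V^{Dk}\le V^{Dk}Y^{-|M|}.
\]
The last step uses $|I|\ge m'/2$ and $2QY^{-(4D+7)/2}=2Y^{-3/2}\le1/Y$. Therefore
\[
\E X\le\big(3(2V)^DY^{-1/(2D^2)}\big)^k.
\]
By~\eqref{eq:triples} and~\eqref{eq:Y}, the probability that some triple has $X\ge1$ is at most $N\sum_{k\ge2}(\delta/(4N))^k\le\delta/3$. Adding the failure probability of~\eqref{eq:gcd} proves the lemma.
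\end{proof}

\begin{proof}[\textbf{The upper bound on $\mu$}]
Work on the event of Lemma~\ref{lem:dual}. The lattice $\Lambda(H)$ is a direct summand of $\Z^{\cL(H)}$. Its dual is therefore the orthogonal projection of $\Z^{\cL(H)}$ onto $W(H)$.

Let $w$ be an integer vector with nonzero projection $\bar w$, and put $y_l:=w_l/x_l$. For $f\in W(H)$ with angles $\theta$,
\[
\langle\bar w,f\rangle=\langle w,f\rangle=\sum_v\theta_v\dv y(v).
\]
Thus $\dv y\ne0$, and some bus $v$ has $|\dv y(v)|>1/(4ZR^{\rho(H)})$. Take $\theta$ to be the indicator of $v$. Then $\|f\|_2\le\kappa\sqrt D/R$, and so $\|\bar w\|_2\ge R^{1-\rho(H)}/(4\kappa\sqrt DZ)$.

Banaszczyk~\cite{Ban} proved that the Euclidean covering radius of a lattice, times the length of a shortest nonzero dual vector, is at most half the dimension. Hence $\mu(H)\le2N\kappa\sqrt D\,ZR^{\rho(H)-1}$. Together with the lower bound, this proves Theorem~\ref{thm:lattice}.
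\end{proof}

\subsection{Remaining technical proofs}\label{ap:rest}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:round}}]
Opening all lines and shedding all load is always feasible. Every feasible decision costs at most $\bar d$, because generation and shedding sum to the total load. So all cost-to-go values lie in $[0,T\bar d]$. Put $\eta:=\kappa N^4e$, so that $\eta\omega=N^3e$. The claim is trivial if $\eta\ge1$, so assume $\eta<1$. For a generation vector $p$, let $\hat p$ be $(1-\eta)p$ rounded down to multiples of $s$.

\emph{Rounding one decision.} Take a decision that is feasible at state $(p',a)$ and whose closed lines form $H$ with $\rho(H)\le\varrho$. We construct an encoded decision at state $(\hat p',a)$ with the same $z,o$, generation $\hat p$, and flow $\hat f=(1-\eta)f+w$.

On a component of $H$ without load, $\dv f\ge0$ at every bus. Hence $\dv f=0$ there, and $f=0$ because $\sum_lx_lf_l^2=\sum_v\theta_v\dv f(v)$. Set $w=0$ on such a component.

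On any other component, choose a root with positive load. Let $h$ be the DC flow that sends one unit from every other bus to the root. DC flows are acyclic, so $\|h\|_\infty\le N-1$. Let $\hat f$ be an encoded DC flow within $e$ of $(1-\eta)f+Neh$. Then $\|w\|_\infty\le N^2e$. Also $\dv w\ge0$ away from the root, and $\dv w\ge-N^2e$ at the root.

We check the constraints. Any rating $F\ge\omega$ that $f_l$ obeys is also obeyed by $\hat f_l$, since $N^2e\le\eta F$. The flow $w$ has angles in $[0,N^3Re]\subseteq[0,\eta\Theta]$, and we add them to $(1-\eta)\theta$. The ramp limits hold because $\hat p_g-\hat p'_g\le(1-\eta)r_g+s\le r_g$. The balance equation gives $\hat\Delta_v=(1-\eta)\Delta_v+\iota_v$, where
\[
\iota_v:=\eta d_{vn}+\dv w(v)+\sum_{g\text{ at }v}\big((1-\eta)p_g-\hat p_g\big)\ge0.
\]
The stage cost rises by at most $\sum_v\iota_v\le\eta(\bar d+|\mathcal G|)$, and $\|\hat f-f\|_\infty\le2\eta$.

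\emph{Induction over stages.} Let $\hat\cQ$ be the encoded cost-to-go, and let $\cQ^\varrho$ be the continuous one with restricted topologies. We claim that
\[
\hat\cQ_n(\hat p',a)\le\cQ^\varrho_n(p',a)+(T-t+1)\eta A/T
\]
at every node $n$ of stage $t$. Round any feasible decision as above. The induction hypothesis replaces $\hat\cQ_m(\hat p,\cdot)$ by $\cQ^\varrho_m(p,\cdot)$ at a cost of $(T-t)\eta A/T$. Assumption~\ref{as:reg} then replaces $\mathcal P_m(\hat f,o,a)$ by $\mathcal P_m(f,o,a)$ at a cost of $2\eta LT\bar d$. Adding the stage cost and taking the infimum proves the claim. At the root, $\hat p'\le p'$ and $\hat\cQ$ is nonincreasing in its first argument. The proposition follows.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:sat}}]
Fix $l=(u,v)$, and let $S=\{1,\dots,v\}$. Every line crossing the cut points into $S$ and satisfies $f_{l'}\le f^0_{l'}$. Hence
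\[
\sum_{i\in S}\Delta_i\ge\sum_{i\in S}\dv(f-f^0)(i)=\sum_{l'\text{ crossing}}(f^0_{l'}-f_{l'})\ge|f^0_l-f_l|.
\]
For the bound on $z^*$, close all lines and set $\theta_v=(1-\xi)v\omega R$. The resulting flow satisfies $(1-\xi)f^0\le f\le f^0$. Generate $N+\min\{\dv f(v),\dv f^0(v)\}$ at each bus $v$. Each bus then sheds at most $N\xi\|f^0\|_\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:real}}]
On a cycle of closed lines, $\sum_l\pm x_l(f_l/s)=0$ forces all flows on the cycle to vanish. So the lines with nonzero flow form a forest. Opening the other lines preserves feasibility, cost, generation, and the ambiguity sets. Backward induction gives $z^*_s\ge z^*(1)$. On a forest every vector belongs to $W(H)$, so Proposition~\ref{prop:round} applies with $\varrho=1$ and $e=s$. The last claim follows from Proposition~\ref{prop:sat}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
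Work on the event of Theorem~\ref{thm:lattice}, and let $c_0$ be its constant.

For (i), take $c\ge c_0$. Let $H$ be the support of a nonzero encoded feasible flow $f$. Then $f/s\in\Lambda(H)$, and so
\[
\Phi^{-c_0}R^{\rho(H)-1}\le\sigma(H)\le1/s\le\Phi^{-c_0}R^{\varrho-1}.
\]
Thus $\rho(H)\le\varrho$. Open the lines outside $H$ and conclude as in the previous proof.

For (ii), apply Proposition~\ref{prop:round} with $e=s\Phi^{c_0}R^{\varrho-1}$.

For (iii), put $s_0:=\Phi^{c_0+1}R^{1-\rho(G)}$. If $s\ge s_0$, then $1/s<\sigma(G)$, so some line carries no flow. By Proposition~\ref{prop:sat}, the error in $\cI(x)$ is at least $\omega$. Hence $K(G,x)\ge\omega/(2N^2s_0)$. The upper bound on $K$ is (ii) with $\varrho=\rho(G)$. Enlarging $c$ absorbs the powers of $\kappa$ and $N$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:worst}}]
Gomory and Hu~\cite{GH} give a tree on $\mathcal N$ in which deleting any edge yields a minimum cut of $G$ between the ends of that edge. Let $S_1,\dots,S_{N-1}$ be sides of these cuts. Each cut has at most $\lambda$ lines. The vectors $\mathbf1_{S_i}$, together with $\mathbf1$, form a basis of $\mathbb R^{\mathcal N}$.

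Multiply $\mathbf1_{S_i}$ by the product of the reactances in its cut. These angles produce an integer flow with entries at most $R^{\lambda-1}$ in magnitude. The $N-1$ flows span $W(G)$, and rounding coefficients gives $\mu(G)\le NR^{\lambda-1}$. Every flow in $W(H)$ extends to one in $W(G)$, so $\mu(H)\le\mu(G)$. Proposition~\ref{prop:round} with $e=sNR^{\lambda-1}$ gives the upper bound.

For the lower bound, take $\lambda$ line-disjoint paths between two buses $u\neq v$, and distinct primes $q_1,\dots,q_\lambda\in[R/2,R]$. Give reactance $q_i$ to every line of path $i$, and reactance $R$ to all other lines. Let $s\ge2^{\lambda+1}R^{1-\lambda}$, so that $s\prod_iq_i\ge2R$.

Suppose that an encoded decision in $\cI(x)$ costs less than $\omega/N$. Then $\|f-f^0\|_\infty<\omega/N$, and all lines are closed. Summing along path $i$ gives $\theta_u-\theta_v\in sq_i\Z$. So $\theta_u-\theta_v$ is a multiple of $s\prod_iq_i$. Its magnitude is at most $R$, so it is zero. However, summing along one path also shows that $\theta_u-\theta_v$ differs from $(u-v)\omega R$ by less than $\omega R$. This is a contradiction. The bound on $K$ follows from $A\le2N^2$.
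\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:oblivious}}]
For (i), discard zero and all levels outside $[-1,1]$. The hypothesis gives $|\Gamma_l|\le2^E\le R$. The function $\nu_{\Gamma_l}$ takes integer values at most $R$, so $\nu_{\Gamma_l}^\rho\le R^{\max\{\rho-2,0\}}\nu_{\Gamma_l}^2$. Let $J$ be dense with $k$ buses and $\rho(J)=\rho$. By Lemmas~\ref{lem:count} and~\ref{lem:energy}, the probability that some encoded flow uses all lines of $J$ is at most
\[
\Big(\kappa^\rho R^{-\min\{\rho-1,1\}}\,2^{E+C\sqrt{b\log_2(2b)}}\Big)^{k-1}\le\delta.
\]
Proposition~\ref{prop:sat} gives the error bound.

For (ii) with $\rho\le2$, use the uniform expansion with $s=\varepsilon\Phi^{-c}R^{1-\rho}$ and apply Theorem~\ref{thm:main}. It has at most $3/s$ levels in $[-1,1]$. For $\rho>2$, take $s=\varepsilon/(\kappa^2N^4)$ and $\Gamma_l=\bigcup_{i=1}^R(sR/i)\Z$. This encoding has at most $3R/s$ levels in $[-1,1]$, and it contains the encoding of Proposition~\ref{prop:fix}, proved below.
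\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:tol}}]
The cost bound in Proposition~\ref{prop:sat} does not use the voltage law. So a decision of cost below $\omega/2$ has $|f_l|\ge\omega/2$ on every line. Let $J$ be dense with $m$ lines and $\rho(J)=\rho:=\rho(G)$. There are at most $2^{Em}$ such encoded vectors on $J$.

Fix one of them, and condition on the reactances of a spanning tree of $J$. For each of the other $m(1-1/\rho)$ lines, sum the relaxed law around its fundamental cycle. This confines $x_l$ to an interval of length $4N\epsilon R/\omega$, which has probability at most $5\kappa^2N^2\max\{\epsilon,1/R\}$. These events are conditionally independent. The total probability is therefore at most
\[
\Big(2^E\cdot5\kappa^2N^2\max\{\epsilon,1/R\}^{1-1/\rho}\Big)^m\le\delta.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:fix}}]
Given $f\in W(H)$, round its angles down to multiples of $sR$. The new flow belongs to $W(H)\cap\prod_l\Gamma_l$ and is within $\kappa s$ of $f$. Apply Proposition~\ref{prop:round} with $e=\kappa s$ and $\varrho=\rho(G)$.
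\end{proof}

\end{document}
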